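# Beyond Regret Surrogates: Near-Optimal Conformal Regret Sets from Logarithmically Many Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal regret calibration attaches to a decision a regret bound that holds with probability $1-\alpha$. Existing constructions guarantee that this bound is valid, but not that it is close to the smallest valid bound, and they may require exponential time. We show that a nearly smallest bound can be found from very little data and in polynomial time. For every compact feasible set in $\mathbb R^n$ and every log-concave cost distribution, $O(\log n)$ random scenarios determine the $(1-\alpha)$-quantile of regret for *all decisions simultaneously*, up to factors $1\pm\varepsilon$ in the value and the risk level. Here $\alpha$ and $\varepsilon$ are fixed, and classical scenario theory would ask for order $n$ scenarios. No norm bound, independence of coordinates, or knowledge of the mean or covariance is needed. For Gaussian costs, the number of scenarios does not depend on $n$. We use this theorem to build a conformal set that is marginally valid for any scenario generator. When the generator samples the true log-concave law, the set's minimax regret is nearly optimal among all sets with comparable coverage. The same set certifies every alternative decision to within a factor $O(\log n)$. For linear programs, this gives a polynomial-time approximation scheme for the best regret certificate. Both logarithms are necessary, and no fully polynomial scheme exists unless $\mathrm{NP}=\mathrm{RP}$.

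## 1 Introduction

A system that optimizes against predicted costs should be able to say how much it may lose. For a linear program (LP), a natural answer is a *regret certificate*: a number that, with probability $1-\alpha$, bounds the excess cost of the chosen decision over the hindsight optimum. Conformal robust optimization produces one by calibrating a set of costs and minimizing worst-case regret over it.

Zhao, Jiang, and Qi (2026a) identified a difficulty in choosing this set. Residual-based sets ignore the decision problem. Sets that calibrate the exact regret of the nominal decision assign infinite worst-case regret to every other decision. Their remedy is to calibrate the SPO+ surrogate, which gives valid certificates and permits re-optimization. Their analysis does not compare the resulting certificate with the best possible one, and their algorithm may enumerate exponentially many vertices. We show below that the SPO+ certificate can be too large by a factor of order $n$, even with an exact mean forecast.

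The best possible certificate is the smallest $(1-\alpha)$-quantile of regret over all decisions. Computing it is a nonconvex chance-constrained problem with one random inequality for each vertex. Standard sample approximations use a number of scenarios proportional to $n$, and must then select scenarios to discard from exponentially many possibilities. *Can the best regret certificate be approached efficiently, by a conformal set that remains informative about every other decision?*

For log-concave costs, it can. The reason is that regret limits its own statistical complexity. If one decision has regret at most $t$ on a set of costs, then no competitor beats it by more than $t$ anywhere on that set. The set is convex, and it has substantial probability whenever $t$ is a useful certificate. These facts force the decisions certifiable at scale $t$ into a few clusters of Gaussian width $O(t\sqrt{\log n})$, whatever the feasible region.

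We make three contributions.

- **Logarithmic scenario complexity of regret.** For $\alpha\le1/2$, a sample of $O_\varepsilon(\alpha^{-1}\log^2(1/\alpha)\log n)$ scenarios determines the regret quantile of every decision to relative accuracy $\varepsilon$ in value and risk level (Theorem 1). The feasible set may be nonconvex or discrete.

- **Near-optimal conformal regret sets.** We construct a convex conformal set with distribution-free marginal validity. Under a correct log-concave model, it gives a nearly optimal certificate for one decision and a certificate within $O(\log n)$ of the truth for every decision (Theorem 2). For fixed accuracy, the decision and the score are computed by polynomially many LPs.

- **Sharpness.** Any constant-factor approximation needs $\Omega(\log n)$ samples. No single set can certify all decisions within a factor $o(\log n)$. The running time cannot be polynomial in $1/\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$. Without log-concavity, $\Omega(n/\alpha)$ samples are necessary (Theorem 3).

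## 2 Related Work

**Conformal sets for optimization.** Conformal uncertainty sets have been built from residuals (Johnstone and Cox 2021; Sun, Liu, and Li 2023), from generated scenarios (Patel, Rayan, and Tewari 2024), and by learning their shape (Chen, Zhou, and Zhu 2026). Zhao, Jiang, and Qi (2026a) calibrate the SPO+ loss of Elmachtoub and Grigas (2022). Their sequel (2026b) treats convex programs and quantifies the gain from re-optimizing over a given calibrated set. Kiyani et al. (2025) show that optimal prediction sets correspond to optimal value-at-risk decisions. We adopt that benchmark and study the data and computation needed to reach it. To our knowledge, no earlier conformal regret method has an approximation guarantee against it.

**Scenario optimization and minimax regret.** Distribution-free scenario bounds have order $n/\alpha$ for $n$ decision variables (Calafiore and Campi 2006; Campi and Garatti 2008). Minimizing an empirical quantile by discarding scenarios is also classical (Luedtke and Ahmed 2008; Campi and Garatti 2011). Our decision rule is of this kind, and the sample bound is what is new. Lauer (2023) uses margins to remove explicit dependence on dimension. Such bounds involve the norms of the data and decisions relative to the margin, and these ratios need not be bounded here. Minimax regret over a prescribed box is strongly NP-hard for LPs (Averbakh and Lebedev 2005).

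**High-dimensional convex geometry.** We rely on comparisons between log-concave and Gaussian vectors. They originate with Eldan and Lehec (2014) and Bizeul and Klartag (2025). Bizeul (2026) gives their sharp form (see also Letwin 2026), and Brazitikos (2026) gives the sharp form for sums. We also use the dimension-free Poincaré inequality of Bizeul, Klartag, and Lehec (2026), which builds on a criterion of Song and Zhang. Rounding to a net and counting large errors is a standard technique; see Adamczak et al. (2010) and Dirksen and Mendelson (2021). Our contribution is the reduction that makes these tools apply to every decision at its own regret scale.

## 3 Problem Setup and Regret Certificates

### 3.1 Contextual Linear Optimization and Regret Quantiles

Let $\mathcal X\subset\mathbb R^n$ be a nonempty compact feasible set, and let $\mathcal D\subseteq\mathcal X$ be a nonempty compact set of admissible decisions. Define

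$$
\operatorname{Reg}(x,c):=c^\top x-\min_{y\in\mathcal X}c^\top y,
\qquad
B(x,t):=\{c:\operatorname{Reg}(x,c)\le t\}.
$$

Regret is nonnegative, jointly continuous, and convex in $c$. Hence $B(x,t)$ is closed and convex. Differences of regrets are linear:

$$
\operatorname{Reg}(x,c)-\operatorname{Reg}(y,c)=c^\top(x-y). \tag{1}
$$

Let $P=P_z$ be the law of $c$ given a context $z$, which we usually suppress. The best certificate for $x$ and the best certificate overall are

$$
V_\alpha(x):=\min\{t\ge0:P(\operatorname{Reg}(x,c)>t)\le\alpha\},
\qquad
\mathrm{OPT}_\alpha:=\inf_{x\in\mathcal D}V_\alpha(x).
$$

For an uncertainty set $\mathcal U$, put $\rho_{\mathcal U}(x):=\sup_{c\in\mathcal U}\operatorname{Reg}(x,c)$. Directly from the definitions,

$$
P(\mathcal U)\ge1-\alpha
\quad\Longrightarrow\quad
\rho_{\mathcal U}(x)\ge V_\alpha(x)\ge\mathrm{OPT}_\alpha
\quad(x\in\mathcal D). \tag{2}
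$$

These benchmarks therefore apply even to a method that knows $P$.

A law is *log-concave* if it has a log-concave density on some affine subspace. Examples include arbitrary Gaussians, uniform laws on convex bodies, and affine images of vectors with independent exponential or uniform coordinates. Throughout, $\Lambda:=\log(en)$. When the laws under consideration are Gaussian, all upper bounds also hold with $\Lambda:=1$. The symbol $C$ denotes a universal constant, and $C_p$ a constant depending only on $p$. Both may change between occurrences.

### 3.2 The Gap Left by Surrogate Calibration

For a forecast $\hat c$ and a hindsight optimizer $x^*(c)$, the SPO+ score is

$$
\max_{x\in\mathcal X}(c-2\hat c)^\top x+(2\hat c-c)^\top x^*(c).
$$

Its calibrated sublevel set can be far from the benchmark (2).

**Proposition 1 (Looseness of SPO+ certificates).** *For each $n\ge12$, there is a uniform law on a cube with the following property. Take $\mathcal X=\mathcal D=[0,1]^n$, $\hat c=\mathbb Ec$, and $\alpha\le1/2$. Every SPO+ sublevel set $\mathcal U$ with $P(\mathcal U)\ge1-\alpha$ satisfies $\rho_{\mathcal U}(x)\ge1$ for all $x$. Yet $\mathrm{OPT}_\beta\le72/(\beta n)$ for every $\beta\in(0,1)$.*

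More calibration data cannot close this gap. We instead work with independent scenarios $c_1,\dots,c_N$ from $P$. They may be past observations in a fixed context, or draws from a conditional generator. Write $P_N$ for their empirical law and $\widehat V_\alpha$ for the quantile $V_\alpha$ computed under $P_N$. All proofs are in the appendix.

## 4 Geometry and Scenario-Based Refinement

We first bound the complexity of the certifiable decisions. We then derive the scenario theorem and turn it into a conformal procedure.

### 4.1 Geometry of Certifiable Decisions

Let $P$ be log-concave with mean $\mu$ and covariance $\Sigma$. For $T\subseteq\mathbb R^n$ and $g\sim N(0,\Sigma)$, write

$$
\|u\|_P:=\big(\mathbb E(c^\top u)^2\big)^{1/2},
\qquad
h_T(c):=\sup_{u\in T}c^\top u,
\qquad
w(T):=\mathbb Eh_T(g).
$$

For a closed convex set $A$ and $0<b\le P(A)$, define

$$
T(A,b):=\big\{u:\ c^\top u\ge-1\text{ for all }c\in A,\ \ P(c\in A,\ c^\top u\le1)\ge b\big\}.
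$$

This set contains normalized differences of decisions. Let $A=B(x_0,t_0)$, and let $t>0$ satisfy $t\ge t_0$. By (1) and nonnegativity of regret, $c^\top(x-x_0)$ is at least $-t$ on $A$ and at most $t$ on $B(x,t)$. Therefore

$$
P\big(A\cap B(x,t)\big)\ge b
\quad\Longrightarrow\quad
\frac{x-x_0}{t}\in T(A,b). \tag{3}
$$

**Proposition 2 (Regret bounds its own complexity).** *For every log-concave $P$, the set $T=T(A,b)$ satisfies*

$$
\sup_{u\in T}\|u\|_P\le\frac Cb,
\qquad
w(T)\le\frac{C\sqrt\Lambda}{b^2}.
$$

Neither bound involves $\mathcal X$, $\mu$, or $\Sigma$. A bounded number of such sets covers all decisions at all scales.

**Proposition 3 (Anchors).** *For every law $P$ and $p\in(0,1)$, there are at most $2/p$ pairs $(x_j,t_j)\in\mathcal X\times[0,\infty)$, each with $P(B(x_j,t_j))\ge p/2$, that have the following property. Whenever $P(B(x,t))\ge p$, some $j$ satisfies*

$$
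t_j\le t
\qquad\text{and}\qquad
P\big(B(x_j,t_j)\cap B(x,t)\big)\ge p^2/4.
$$

The anchors serve only in the analysis and are never computed.

### 4.2 Logarithmic Scenario Complexity

**Theorem 1 (Uniform regret quantiles).** *Let $\mathcal X\subset\mathbb R^n$ be compact and let $P$ be log-concave. Let $\alpha,\delta,p\in(0,1)$ and $\varepsilon\in(0,1/2]$ satisfy $(1+\varepsilon)\alpha\le1-p$. If*

$$
N\ge\frac{C_p}{\varepsilon^2\alpha}
\left(\frac{\Lambda}{\varepsilon^2}\log^2\frac3{\varepsilon\alpha}+\log\frac1\delta\right), \tag{4}
$$

*then, with probability at least $1-\delta$,*

$$
(1-\varepsilon)\,V_{(1+\varepsilon)\alpha}(x)
\le\widehat V_\alpha(x)
\le(1+\varepsilon)\,V_{(1-\varepsilon)\alpha}(x)
\qquad\text{for all }x\in\mathcal X. \tag{5}
$$

For $\alpha\le1/2$, one may take $p=1/4$, so the constant is universal. There is no additive error. A decision with tiny regret is assessed to the same relative accuracy as one with large regret.

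Because (5) is uniform, it applies to decisions chosen after seeing the scenarios. For example, $\max_i\operatorname{Reg}(x,c_i)/(1-\varepsilon)$ is a valid certificate at level $(1+\varepsilon)\alpha$ for every $x$. For log-concave costs, a slight inflation of the ordinary minimax-regret scenario program thus replaces $n$ by $\log n$ in its sample requirement.

The analogous statement for cost is false. Let $\mathcal X$ be the unit ball and let $c$ be standard Gaussian. If $N<n$, some unit vector is orthogonal to all scenarios. Its empirical cost is zero, while its true cost is standard normal.

### 4.3 Near-Optimal Conformal Regret Sets

Fix $\alpha\in(0,2/5]$, $\varepsilon\in(0,1/4]$, and $\delta\in(0,1)$. For a sufficiently large universal constant $C_0$, put

$$
\beta:=(1-2\varepsilon)\alpha,
\qquad
\eta_0:=\frac1{1-\varepsilon},
\qquad
\kappa:=C_0\Big(\Lambda+\log\frac1{\varepsilon\alpha}\Big).
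$$

Let $N$ be the least integer allowed by (4) at level $\beta$, with $p=1/2$ and failure probability $\delta':=\min\{\delta/2,\varepsilon\alpha/4\}$.

At each context, draw $N$ fresh scenarios from a generator fixed independently of the calibration and test data. With a fixed measurable tie rule, select

$$
\hat x\in\arg\min_{x\in\mathcal D}\widehat V_\beta(x),
\qquad
\hat t:=\widehat V_\beta(\hat x).
$$

Define the nested closed convex sets

$$
\mathcal U_\eta:=\Big\{c:\ \operatorname{Reg}(\hat x,c)\le\eta\hat t,\ \
\operatorname{Reg}(x,c)\le\eta\kappa\widehat V_\beta(x)\ \text{ for all }x\in\mathcal D\Big\},
$$

with $\mathcal U_\infty:=\mathbb R^n$. The score of a realized cost is the least $\eta\in[0,\infty]$ for which it lies in $\mathcal U_\eta$.

Given $M$ calibration observations, let $\eta_\alpha$ be the $\lceil(M+1)(1-\alpha)\rceil$-th smallest score, or $\infty$ if that index exceeds $M$. At the test context, set $\eta:=\max\{\eta_\alpha,\eta_0\}$. Return the set $\mathcal U:=\mathcal U_\eta$, the decision $\hat x$, and the certificate $\eta\hat t$, read as $\infty$ when $\eta=\infty$.

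**Theorem 2 (Validity and near-optimality).**

*(a) If the calibration and test observations are exchangeable, then $\mathbb P\{c_{\rm test}\in\mathcal U\}\ge1-\alpha$, for any distribution and any generator.*

*(b) Suppose the observations are i.i.d., every $P_z$ is log-concave, the generator samples from $P_z$, and $M\ge C\varepsilon^{-2}\alpha^{-1}\log(2/\delta)$. Fix a test context. With probability at least $1-\delta$ over the calibration data and scenarios, $P_z(\mathcal U)\ge1-\alpha$ and*

$$
\mathrm{OPT}_\alpha\le\rho_{\mathcal U}(\hat x)\le\eta\hat t
\le(1+3\varepsilon)\,\mathrm{OPT}_{(1-3\varepsilon)\alpha}, \tag{6}
$$

$$
V_\alpha(x)\le\rho_{\mathcal U}(x)\le2\kappa\,V_{(1-3\varepsilon)\alpha}(x)
\qquad\text{for all }x\in\mathcal D. \tag{7}
$$

By (2) and (6), no set with conditional coverage $1-(1-3\varepsilon)\alpha$ improves the certificate by more than a factor $1+3\varepsilon$. Inequality (7) removes the degeneracy of exact-regret sets. Every alternative receives a finite certificate within a logarithmic factor of its own regret quantile. For Gaussian costs, this factor is independent of dimension.

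A marginal guarantee also allows coverage to be traded between contexts. Scenarios approach that optimum as well.

**Corollary 1 (Competition with all policies).** *Let every $P_z$ be log-concave, and fix $t\ge0$ and $\varepsilon\in(0,1/4]$. At each context, draw $N\ge C_\varepsilon\Lambda$ scenarios from $P_z$. Let $\pi(z)\in\mathcal D$ minimize the number of scenarios with regret above $(1+\varepsilon)t$. Then every policy $\pi'$ with values in $\mathcal D$ satisfies*

$$
\mathbb P\{\operatorname{Reg}(\pi(z),c)>(1+3\varepsilon)t\}
\le\mathbb P\{\operatorname{Reg}(\pi'(z),c)>t\}+7\varepsilon.
$$

**Computational formulations.** Let $\mathcal I$ be the family of subsets of $\{1,\dots,N\}$ of size $N-\lfloor\beta N\rfloor$. Then

$$
\widehat V_\beta(x)=\min_{I\in\mathcal I}\max_{i\in I}\operatorname{Reg}(x,c_i). \tag{8}
$$

Theorem 1 makes $N$ small enough to enumerate $\mathcal I$.

**Proposition 4 (Polynomially many LPs).** *Let $\mathcal X$ and $\mathcal D$ be polytopes given by linear constraints. The pair $(\hat x,\hat t)$ and the score of a given cost can be computed with $N+1+2|\mathcal I|$ LPs, each of size polynomial in $N$ and the input. Moreover,*

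$$
\log|\mathcal I|\le\frac C{\varepsilon^4}\log^3\frac3{\varepsilon\alpha}
\left(\Lambda+\log\frac1\delta\right).
$$

For fixed $\alpha,\varepsilon,\delta$, the number of LPs is polynomial in $n$, and it is constant for Gaussian costs. Together with (6), this is a randomized polynomial-time approximation scheme, with slack in both the value and the risk level. No vertices are enumerated.

## 5 Sharpness

**Theorem 3 (Limits of regret certification).** *Fix $0<\beta\le\alpha\le1/2$.*

*(a) **Data.** Let $\mathcal X=\mathcal D$ be the probability simplex in $\mathbb R^n$, and let $R\ge1$. Suppose an algorithm uses $N$ samples and, for every log-concave law, finds $x$ with $V_\alpha(x)\le R\,\mathrm{OPT}_\beta$ with probability at least $1/2$. Then $N\ge\log(n/2)/\log(7R)$.*

*(b) **Sets and risk level.** Let $\mathcal X=[0,1]^n$, with independent standard exponential costs. Every set with $P(\mathcal U)\ge1-\alpha$ admits a decision $x$ with $V_\beta(x)>0$ and*

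$$
\rho_{\mathcal U}(x)\ge\frac{\log n}{\log(1/\beta)}\,V_\beta(x).
$$

*Also, if $q:=((1+\varepsilon)\alpha)^{1-\varepsilon}\le1/2$ and $N\le(\log n)/(2q)$, then (5) fails with probability at least $1/2$.*

*(c) **Time.** Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in the input size and $1/\varepsilon$ finds, with probability at least $2/3$, a decision $x\in\mathcal D$ with $V_\alpha(x)\le(1+\varepsilon)\mathrm{OPT}_{(1-\varepsilon)\alpha}$. This holds even when $\mathcal X=[-1,1]^n$, $P$ is uniform on the unit $\ell_1$ ball, and $\mathcal D$ is a polytope.*

*(d) **Log-concavity.** For $\alpha\le1/4$ and arbitrary laws, the guarantee in (a) on $\mathcal X=\mathcal D=[0,1]^n$ requires $\Omega(n/\alpha)$ samples for every finite $R$.*

For fixed accuracy, the sample complexity of near-optimal regret certification is therefore $\Theta(\log n)$. The price of certifying all decisions with one set is also $\Theta(\log n)$. Part (b) further shows that the factor $1/\alpha$ in (4) cannot be replaced by a smaller power valid for all $\varepsilon$.

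## 6 Conclusion

Under log-concave uncertainty, logarithmically many scenarios determine the regret quantiles of all decisions. This gives conformal regret sets that are nearly optimal for one decision, informative for every other, and usable through polynomially many LPs.

The efficiency guarantees require samples from the conditional cost law, which is more information than a point forecast. Validity does not require a correct generator. The exponent in Proposition 4 is large, so the enumeration establishes tractability rather than a practical running time. We do not claim that the dependence on $\varepsilon$ is optimal.

## References

- Adamczak, R.; Litvak, A.; Pajor, A.; and Tomczak-Jaegermann, N. 2010. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.
- Averbakh, I.; and Lebedev, V. 2005. On the complexity of minmax regret linear programming. *European J. Oper. Res.* 160.
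- Bizeul, P. 2026. Optimal MM\* bounds for convex bodies. arXiv:2607.29458.
- Bizeul, P.; and Klartag, B. 2025. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Bizeul, P.; Klartag, B.; and Lehec, J. 2026. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Bobkov, S.; and Ledoux, M. 1997. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.
- Borell, C. 1974. Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Brazitikos, S. 2026. A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.
- Calafiore, G.; and Campi, M. 2006. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51.
- Campi, M.; and Garatti, S. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.
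- Campi, M.; and Garatti, S. 2011. A sampling-and-discarding approach to chance-constrained optimization. *J. Optim. Theory Appl.* 148.
- Carbery, A.; and Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chen, S.; Zhou, W.; and Zhu, S. 2026. Learning polyhedral conformal sets for robust optimization. arXiv:2605.08506.
- Dirksen, S.; and Mendelson, S. 2021. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.* 23.
- Eldan, R.; and Lehec, J. 2014. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*.
- Elmachtoub, A.; and Grigas, P. 2022. Smart "predict, then optimize". *Management Science* 68.
- Johnstone, C.; and Cox, B. 2021. Conformal uncertainty sets for robust optimization. *COPA*.
- Kiyani, S.; Pappas, G.; Roth, A.; and Hassani, H. 2025. Decision theoretic foundations for conformal prediction. *ICML*.
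- Lauer, F. 2023. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.
- Letwin, B. 2026. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- Luedtke, J.; and Ahmed, S. 2008. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19.
- Patel, Y.; Rayan, S.; and Tewari, A. 2024. Conformal contextual robust optimization. *AISTATS*.
- Sun, C.; Liu, L.; and Li, X. 2023. Predict-then-calibrate: a new perspective of robust contextual LP. *NeurIPS*.
- Zhao, L.; Jiang, H.; and Qi, W. 2026a. Beyond prediction residuals: conformal regret calibration for robust contextual linear optimization. arXiv:2611.11973.
- Zhao, L.; Jiang, H.; and Qi, W. 2026b. Reflected Fenchel–Young conformal calibration for decision-aware contextual robust optimization. arXiv:2612.30058.

## A Proofs and Extended Analysis

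Affine maps preserve log-concavity, as does conditioning on a convex set of positive probability. Besides Chernoff bounds, Gaussian concentration, and Sudakov's inequality, we use three external facts.

**(F1) One-dimensional estimates** (Carbery and Wright 2001; Borell 1974). For a real log-concave variable $Y$ and $s>0$,

$$
\|Y\|_2\,\mathbb P(|Y|\le s)\le Cs,
\qquad
\mathbb P(|Y|>s)\le2\exp\Big(-\frac{s}{C\|Y\|_2}\Big).
$$

**(F2) Gaussian comparison** (Bizeul 2026, Theorem 1.2; Brazitikos 2026, Corollary 1.3). Let $\xi_1,\dots,\xi_k$ be independent centered log-concave vectors in $\mathbb R^n$, each with covariance $\Sigma$, and let $g\sim N(0,\Sigma)$. If $0\in T$ and $\sup_{u\in T}u^\top\Sigma u<\infty$, then

$$
\mathbb Eh_T(g)\le C\sqrt{\log(en)}\;\mathbb Eh_T(\xi_1),
\qquad
\mathbb Eh_T\Big(\sum_{i=1}^k\xi_i\Big)\le C\sqrt{k+\log(en)}\;\mathbb Eh_T(g).
$$

The cited statements concern isotropic vectors. To obtain this form, whiten on the range of $\Sigma$ and approximate the closed convex hull of the image of $T$ by convex bodies. For Gaussian summands, the second inequality holds with factor $\sqrt k$. Its factor is therefore at most $C\sqrt{k+\Lambda}$ in both cases.

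**(F3) Concentration.** Let $c_1,\dots,c_k$ be independent with log-concave law $P$, let $\sigma_i\in\{\pm1\}$, and suppose $\|u\|_P\le r$ on $T$. Then $Z=h_T(\sum_i\sigma_ic_i)$ satisfies

$$
\mathbb P(Z>\mathbb EZ+s)\le
\exp\Big(-\frac1C\min\Big\{\frac{s^2}{kr^2},\frac sr\Big\}\Big)
\qquad(s>0).
$$

Indeed, after whitening, $Z$ is $r$-Lipschitz in each of its $k$ arguments. Isotropic log-concave laws have Poincaré constant at most $C$ (Bizeul, Klartag, and Lehec 2026, Theorem 1.1). The display is then the concentration inequality of Bobkov and Ledoux (1997) for products of measures satisfying a Poincaré inequality.

### A.1 Main Results

**The SPO+ gap.**

*Proof of Proposition 1.* Put $\theta=12/n\le1$, and let the coordinates of $c$ be independent and uniform on $[-\theta,2+\theta]$. Then $\hat c=\mathbf1$. The number $K$ of negative coordinates is binomial, with success probability in $[3/n,6/n]$.

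Since $\operatorname{Reg}(0,c)\le\theta K$, we have $\mathbb E\operatorname{Reg}(0,c)\le72/n$. Markov's inequality gives the bound on $\mathrm{OPT}_\beta$.

The SPO+ score equals

$$
\sum_j\big[(c_j-2)_++(2-c_j)\mathbf1\{c_j<0\}\big]\ge2K.
$$

Also, $P(K\le1)\le4e^{-3(n-1)/n}<1/2$. Any threshold with coverage at least $1/2$ is therefore at least $4$. Its sublevel set contains $(2,1,\dots,1)$ and $(-2,1,\dots,1)$. At these costs, $x$ has regret at least $2x_1$ and $2(1-x_1)$, respectively. One of these is at least $1$. ∎

**Width and anchors.**

*Proof of Proposition 2.* Note that $0\in T$. Every $u\in T$ satisfies $P(|c^\top u|\le1)\ge b$, so (F1) gives $\|u\|_P\le C/b$.

Let $Q=P(\cdot\mid A)$, with mean $m$ and covariance $\Sigma_Q$. This law is log-concave, and $Q(|c^\top u|\le1)\ge b$ for $u\in T$. Thus $|m^\top u|\le\|u\|_Q\le C/b$. The first condition defining $T$ now gives

$$
h_T(m-c)\le1+C/b\qquad(c\in A).
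$$

Apply the first inequality of (F2) to $m-c$ under $Q$. For $g_Q\sim N(0,\Sigma_Q)$,

$$
\mathbb Eh_T(g_Q)\le C\sqrt{\log(en)}/b. \tag{9}
$$

We next compare the covariances. Fix $v$ and $s>2(v^\top\Sigma_Qv)^{1/2}$. Chebyshev's inequality under $Q$ yields

$$
P(|v^\top(c-m)|\le s)\ge\tfrac34P(A)\ge\tfrac34b.
$$

By (F1) under $P$,

$$
(v^\top\Sigma v)^{1/2}\le\|v^\top(c-m)\|_{L^2(P)}\le Cs/b.
$$

Hence $\Sigma\preceq(C/b)^2\Sigma_Q$. In law, $(C/b)g_Q$ is the sum of $g$ and an independent centered Gaussian. Jensen's inequality and (9) give $w(T)\le C\sqrt{\log(en)}/b^2$.

If $P$ is Gaussian, then $h_T(\mu-c)$ is a $(C/b)$-Lipschitz function of a standard Gaussian vector. Its mean is $w(T)$, and it is at most $1+C/b$ on $A$. Since $P(A)\ge b$, Gaussian concentration gives

$$
w(T)\le1+C/b+(C/b)\sqrt{2\log(1/b)}\le C/b^2.\qquad∎
$$

*Proof of Proposition 3.* Start with $W_0=\varnothing$. Given $W_{j-1}$, consider the pairs $(x,t)\in\mathcal X\times[0,\infty)$ with

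$$
P(B(x,t)\setminus W_{j-1})\ge p/2.
$$

Stop if there are none. Otherwise choose such a pair $(x_j,t_j)$ with smallest $t$, and put $W_j=W_{j-1}\cup B(x_j,t_j)$. The minimum exists because $\mathcal X$ is compact and the displayed probability is upper semicontinuous in $(x,t)$, by the reverse Fatou lemma.

Each step adds mass at least $p/2$, so there are at most $2/p$ steps. The set of eligible pairs shrinks, so $t_1\le t_2\le\cdots$.

Suppose $P(B(x,t))\ge p$, and let $J$ be the number of indices with $t_j\le t$. Then $P(B(x,t)\setminus W_J)<p/2$, since otherwise step $J+1$ would select $t_{J+1}\le t$. It follows that $P(B(x,t)\cap W_J)>p/2$. One of the $J\le2/p$ sets forming $W_J$ meets $B(x,t)$ in mass at least $p^2/4$. ∎

**Uniform regret quantiles.**

*Proof of Theorem 1.* For a sufficiently large universal constant $L$, set

$$
\gamma=\frac{\varepsilon\alpha}3,
\qquad
\theta=\frac\varepsilon2,
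\qquad
r=\frac{\theta}{L\log(1/\gamma)},
\qquad
k=\lceil\gamma N\rceil.
$$

Steps 1–3 are carried out for each anchor $(x_j,t_j)$ of Proposition 3. Write

$$
T=T\big(B(x_j,t_j),p^2/4\big),
\qquad
G(c)=\operatorname{Reg}(x_j,c).
$$

*Step 1: a small net.* Let $g_0$ be a standard normal variable independent of $g$. The Gaussian process $u\mapsto(g+g_0\mu)^\top u$ has canonical distance $\|u-u'\|_P$. By Proposition 2, its expected supremum over $T$ is at most $C_p\sqrt\Lambda$. Sudakov's inequality gives an $r$-net $\mathcal N\subseteq T$ for $\|\cdot\|_P$ with

$$
\log|\mathcal N|\le C_p\Lambda/r^2. \tag{10}
$$

*Step 2: rounding affects few scenarios.* Let

$$
T'=\{u-u':u,u'\in T,\ \|u-u'\|_P\le r\}.
$$

Then $0\in T'$ and $w(T')\le2w(T)$. We claim that, with probability at least $1-e^{-k}$,

$$
P(|c^\top v|>\theta)\le\gamma
\quad\text{and}\quad
P_N(|c^\top v|>\theta)\le\gamma
\qquad\text{for all }v\in T'. \tag{11}
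$$

The first inequality follows from (F1), since $2\gamma^{L/C}\le\gamma$ for large $L$.

For the second, fix a set $I$ of $k$ indices and signs $(\sigma_i)_{i\in I}$. Put $Z=h_{T'}(\sum_{i\in I}\sigma_ic_i)$. We have $|\mu^\top v|\le r$ on $T'$. The vectors $\sigma_i(c_i-\mu)$ are independent, centered, and log-concave, with covariance $\Sigma$. By (F2),

$$
\mathbb EZ\le kr+C_p\sqrt{(k+\Lambda)\Lambda}\le k\theta/2.
$$

The last step uses $r\le\theta/4$ and the fact that (4) makes $k$ at least a sufficiently large multiple of $\Lambda/\theta^2$. Applying (F3) with $s=k\theta/2$ gives

$$
\mathbb P(Z>k\theta)\le e^{-k\theta/(Cr)}=\gamma^{kL/C}.
$$

There are at most $2^k\binom Nk\le(2e/\gamma)^k$ choices of indices and signs. For large $L$, all of them satisfy $Z\le k\theta$ with probability at least $1-e^{-k}$. On that event, no $v\in T'$ has $|c_i^\top v|>\theta$ at $k$ indices. Since $k-1<\gamma N$, this proves (11).

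*Step 3: all scales at once.* For $u'\in\mathcal N$ and $a>0$, put

$$
Y_{a,u'}(c)=aG(c)+c^\top u'.
$$

Let $E^+_{u'}$ be the union of those events $\{Y_{a,u'}>1+\theta\}$ whose probability is at most $\alpha-2\gamma$. Let $E^-_{u'}$ be the intersection of those events $\{Y_{a,u'}\ge1-\theta\}$ whose probability is at least $\alpha+2\gamma$. An empty intersection is $\mathbb R^n$.

Because $G\ge0$, both families are nested in $a$. Their union and intersection are thus countable monotone limits, and

$$
P(E^+_{u'})\le\alpha-2\gamma,
\qquad
P(E^-_{u'})\ge\alpha+2\gamma.
$$

These events do not depend on the sample. By Chernoff bounds,

$$
P_N(E^+_{u'})\le\alpha-\gamma,
\qquad
P_N(E^-_{u'})>\alpha+\gamma
\qquad\text{for all }u'\in\mathcal N, \tag{12}
$$

except with probability at most $2|\mathcal N|e^{-\varepsilon^2\alpha N/C}$.

There are at most $2/p$ anchors. By (4) and (10), statements (11) and (12) hold for all of them with probability at least $1-\delta$. We work on this event.

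*Step 4: from the net to an arbitrary decision.* Let $x\in\mathcal X$ and $t>0$ satisfy $P(B(x,t))\ge p$. Choose the anchor supplied by Proposition 3. By (3), $u=(x-x_j)/t$ lies in $T$. Choose $u'\in\mathcal N$ with $\|u-u'\|_P\le r$, and write

$$
Y=\operatorname{Reg}(x,\cdot)/t,
\qquad
Y'=Y_{1/t,u'}.
$$

By (1), $Y-Y'=c^\top(u-u')$. By (11), the event $\{|Y-Y'|>\theta\}$ has mass at most $\gamma$ under both $P$ and $P_N$.

For the upper bound, take any $t>V_{(1-\varepsilon)\alpha}(x)$. Then $P(B(x,t))\ge p$ and $P(Y>1)\le\alpha-3\gamma$. Using (11), (12), and (11) in turn,

$$
P(Y'>1+\theta)\le\alpha-2\gamma,
\qquad
P_N(Y'>1+\theta)\le\alpha-\gamma,
\qquad
P_N(Y>1+\varepsilon)\le\alpha.
$$

Thus $\widehat V_\alpha(x)\le(1+\varepsilon)t$. Let $t$ decrease to $V_{(1-\varepsilon)\alpha}(x)$.

For the lower bound, take $t=V_{(1+\varepsilon)\alpha}(x)$. There is nothing to prove if $t=0$. Otherwise $P(B(x,t))\ge p$, and minimality of $t$ gives $P(Y\ge1)\ge\alpha+3\gamma$. In the same way,

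$$
P(Y'\ge1-\theta)\ge\alpha+2\gamma,
\qquad
P_N(Y'\ge1-\theta)>\alpha+\gamma,
\qquad
P_N(Y\ge1-\varepsilon)>\alpha.
$$

Hence $\widehat V_\alpha(x)\ge(1-\varepsilon)t$. ∎

**Calibration and computation.**

*Proof of Theorem 2.* Attach to each observation its own independent generator randomness. The augmented observations are exchangeable, and so are their scores. The split-conformal rank argument shows that the test score is at most $\eta_\alpha$ with probability at least $1-\alpha$. Since $\eta\ge\eta_\alpha$, part (a) follows.

For (b), call the scenarios at a context *good* if (5) holds at level $\beta$. This has probability at least $1-\delta'$. We first show that good scenarios satisfy

$$
P(\mathcal U_{\eta_0})\ge1-(1-3\varepsilon/4)\alpha. \tag{13}
$$

Since $(1+\varepsilon)\beta\le(1-\varepsilon)\alpha$, the lower bound in (5) gives

$$
P(B(x,t))\ge1-(1-\varepsilon)\alpha\ge3/5
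\qquad\text{whenever }t\ge\eta_0\widehat V_\beta(x).
$$

Put $A=B(\hat x,\eta_0\hat t)$ and $T=T(A,1/5)$. Take $x\in\mathcal D$ and $t>\eta_0\widehat V_\beta(x)$. Then $t>\eta_0\hat t$ and $P(A\cap B(x,t))\ge1/5$. By (1) and (3),

$$
\operatorname{Reg}(x,c)\le t\,(1+h_T(c))\qquad(c\in A).
$$

Letting $t$ decrease to $\eta_0\widehat V_\beta(x)$ shows that

$$
A\cap\{h_T\le\kappa-1\}\subseteq\mathcal U_{\eta_0}.
$$

With the scenarios held fixed, Proposition 2 and (F2) give

$$
\mathbb Eh_T(c)\le h_T(\mu)+C\sqrt{1+\Lambda}\,w(T)\le C\Lambda.
$$

By (F3) with $k=1$, we have $P(h_T>\kappa-1)\le\varepsilon\alpha/4$ once $C_0$ is large. Together with $P(A)\ge1-(1-\varepsilon)\alpha$, this proves (13).

Each calibration score therefore exceeds $\eta_0$ with probability at most

$$
(1-3\varepsilon/4)\alpha+\delta'\le(1-\varepsilon/2)\alpha.
$$

The scores are independent. By Chernoff's bound and the choice of $M$, with probability at least $1-\delta/2$ the number of exceedances is at most

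$$
(1-\varepsilon/4)\alpha M\le\alpha M-2\le M-\lceil(M+1)(1-\alpha)\rceil.
$$

On that event $\eta_\alpha\le\eta_0$, so $\eta=\eta_0$.

With probability at least $1-\delta$, this event holds and the test scenarios are good. Then (13) gives the conditional coverage, and (2) gives the lower bounds in (6) and (7). Since $(1-\varepsilon)\beta\ge(1-3\varepsilon)\alpha$, the upper bound in (5) yields

$$
\eta_0\widehat V_\beta(x)
\le\frac{1+\varepsilon}{1-\varepsilon}V_{(1-3\varepsilon)\alpha}(x)
\le(1+3\varepsilon)V_{(1-3\varepsilon)\alpha}(x).
$$

Taking the infimum over $\mathcal D$ proves (6). The definition of $\mathcal U$ and $1+3\varepsilon\le2$ give (7). ∎

*Proof of Corollary 1.* Fix a context. Apply Theorem 1, with $p=\delta=\varepsilon^2$, at every level in $\{\varepsilon,2\varepsilon,\dots\}\cap(0,1-\varepsilon]$. All the conclusions hold with probability at least $1-\varepsilon$.

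Let $H_x(s)=P(\operatorname{Reg}(x,c)>s)$, and let $\widehat H_x$ be its empirical counterpart. On this event, for all $x$ and $s\ge0$,

$$
\widehat H_x((1+\varepsilon)s)\le H_x(s)+3\varepsilon,
\qquad
H_x\Big(\frac s{1-\varepsilon}\Big)\le\widehat H_x(s)+3\varepsilon.
$$

To check either inequality, let $h$ be the probability on its right side. The claim is trivial if $h>1-3\varepsilon$. Otherwise apply the corresponding half of (5) at a grid level $a\in[h+\varepsilon,h+2\varepsilon]$, using $(1-\varepsilon)a\ge h$ and $(1+\varepsilon)a\le h+3\varepsilon$.

The choice of $\pi(z)$ now gives

$$
H_{\pi(z)}((1+3\varepsilon)t)
\le\widehat H_{\pi(z)}((1+\varepsilon)t)+3\varepsilon
\le H_{\pi'(z)}(t)+6\varepsilon.
$$

Add the failure probability $\varepsilon$ and average over $z$. ∎

*Proof of Proposition 4.* First compute the hindsight optimal values for the $N$ scenarios and for the cost $c$ being scored. Each regret is then an explicit affine function of $x$. By (8), one LP for each $I\in\mathcal I$ determines $\hat x$ and $\hat t$.

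Again by (8), the score is

$$
\max\Big\{\frac{\operatorname{Reg}(\hat x,c)}{\hat t},\ \frac1\kappa\max_{I\in\mathcal I}\lambda_I\Big\},
$$

where $0/0=0$, a positive number divided by zero is $\infty$, and

$$
\lambda_I=\sup\big\{\tau\operatorname{Reg}(x,c):x\in\mathcal D,\ \tau\ge0,\ \tau\operatorname{Reg}(x,c_i)\le1\ \ (i\in I)\big\}.
$$

The substitution $y=\tau x$ turns each $\lambda_I$ into the value of a possibly unbounded LP. Finally, $|\mathcal I|\le(e/\beta)^{\beta N}$. Substituting the value of $N$ and using $\beta\ge\alpha/2$ gives the stated bound. ∎

**Lower bounds.**

*Proof of Theorem 3.* **(a)** Put $\theta=1/(7R)$. Under $P_J$, let the coordinates be independent, with $c_J$ uniform on $[0,\theta]$ and the others uniform on $[0,1]$. The vertex $e_J$ always has regret at most $\theta$, so $R\,\mathrm{OPT}_\beta\le1/7$.

Suppose $x_J\le1/2$. We have

$$
\operatorname{Reg}(x,c)\ge\sum_{j\ne J}x_jc_j-(1-x_J)\theta.
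$$

The sum has the unique median $(1-x_J)/2$. Hence

$$
V_\alpha(x)\ge(1-x_J)(1/2-\theta)\ge5/28>1/7.
$$

Success under $P_J$ therefore requires $x_J>1/2$. These events are disjoint for different $J$. The sample density under $P_J$ is at most $\theta^{-N}$ relative to the uniform law on $[0,1]^{nN}$. The success probability averaged over $J$ is thus at most $\theta^{-N}/n$, and it must be at least $1/2$.

**(b)** Almost surely $\operatorname{Reg}(e_j,c)=c_j$, so $V_\beta(e_j)=\log(1/\beta)$. Moreover,

$$
P\big(\max_jc_j\le\log n\big)=(1-1/n)^n<1/2.
$$

Thus $\mathcal U$ contains a nonnegative cost with some coordinate above $\log n$. This proves the first claim.

Next, $P(c_j\ge(1-\varepsilon)V_{(1+\varepsilon)\alpha}(e_j))=q$. For a fixed $j$, all $N$ scenarios lie below this threshold with probability $(1-q)^N\ge e^{-2qN}\ge1/n$. By independence, this happens for some $j$ with probability greater than $1/2$. The lower bound in (5) then fails at $e_j$.

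**(c)** Put $a=\alpha/(2n)$, and let $\|x\|_\infty\le a$. Here $\operatorname{Reg}(x,c)=\sum_j(|c_j|+c_jx_j)$. The set $B(x,t)$ is the convex hull of the points $te_j/(1+x_j)$ and $-te_j/(1-x_j)$. For $t\le1-a$, it lies in the unit $\ell_1$ ball. Comparing volumes gives

$$
P(B(x,t))=\frac{t^n}{\Pi(x)},
\qquad
\Pi(x):=\prod_j(1-x_j^2).
$$

For every level $\alpha'\in[\alpha/2,\alpha]$, we have $(1-\alpha')^{1/n}\le1-a$. Consequently,

$$
V_{\alpha'}(x)^n=(1-\alpha')\,\Pi(x). \tag{14}
$$

Given a 3-CNF formula, represent each literal by $y_j$ or $-y_j$. Let $\mathcal Y$ consist of the points $y\in[-1,1]^n$ for which the three literals of each clause sum to at least $-1$. This polytope contains $0$. Set $\mathcal D=a\mathcal Y$ and $\varepsilon=a^2/(4(n+1))$.

If the formula is satisfiable, then $\min_{\mathcal D}\Pi=(1-a^2)^n$. By (14) and $\alpha\le1/2$, a successful output $x=ay$ satisfies

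$$
\frac{\Pi(x)}{(1-a^2)^n}
\le(1+\varepsilon)^n\,\frac{1-(1-\varepsilon)\alpha}{1-\alpha}
\le e^{a^2/4}<1+\frac{8a^2}9.
$$

If some $|y_j|\le1/3$, the left side would be at least $(1-a^2/9)/(1-a^2)\ge1+8a^2/9$. Hence every $|y_j|>1/3$. Three literals below $-1/3$ would violate their clause constraint, so the signs of $y$ form a satisfying assignment. The assignment can be checked, which places 3-SAT in $\mathrm{RP}$.

**(d)** Choose $\sigma\in\{\pm1\}^n$ uniformly. Let $c=0$ with probability $1-4\alpha$. Otherwise let $c=\sigma_je_j$, with $j$ uniform. The vertex with coordinates $(1-\sigma_j)/2$ always has zero regret, so $\mathrm{OPT}_\beta=0$.

A successful output must have $V_\alpha(x)=0$. It can therefore differ from this vertex in at most $n/4$ coordinates. If $N\le n/(32\alpha)$, then with probability $1-e^{-\Omega(n)}$ at least $3n/4$ signs are unobserved. Given the sample and the output, each corresponding coordinate is wrong independently with probability at least $1/2$. The success probability is therefore $e^{-\Omega(n)}$. ∎

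### A.2 Extended Analysis

**Nonlinear objectives and discrete decisions.** Theorems 1 and 2 do not use convexity of $\mathcal X$ or $\mathcal D$. They therefore cover integer programs and vertex-restricted refinement. They also cover objectives $c^\top x+\Psi(x)$ with $\Psi$ continuous on a compact domain. To see this, replace $x$ by $(x,\Psi(x))$ and $c$ by $(c,1)$, which preserves both regret and log-concavity. In these settings, (8) reduces the choice of decision to minimax-regret problems with $O(\log n)$ scenarios. Whether those problems are tractable depends on the domain.

**Context-dependent feasible sets.** The geometric arguments are applied at one context at a time, and their constants do not depend on the feasible set. Theorem 2 and Corollary 1 therefore remain valid when $\mathcal X$ and $\mathcal D$ depend measurably on $z$. This includes knapsack problems whose prices and capacities are observed before the decision is made.
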